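\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\tr}{\operatorname{tr}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1\linewidth}}

\title{One Block at a Time: Blockwise Challenges Certify Global Optimality\\ of Operator-Norm-Constrained Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
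A deep network can resist every change to a single block and still be far from optimal. We show how to exclude this possibility for residual networks whose weight matrices are bounded in operator norm. If no refit of one block or of the head lowers the loss, and the polygonal path through the hidden states keeps full column rank, then the network is a global minimizer. The theorem holds at every depth and residual scale, for every differentiable convex loss, and for arbitrary smooth units, including softmax attention heads. The constraints may be active and the optimal loss positive. The rank condition on the path can always be arranged: when the embedded inputs are linearly independent, every checkpoint has a copy with the same widths and training predictions whose Gram determinant never decreases with depth. The checkpoint is globally optimal \emph{if and only if} this copy passes the single-block challenges. For Lipschitz units, the global gap is at most a constant times the square root of the total block headroom. The constant depends on the conditioning, curvature and total residual scale, but not on the number of blocks. With more samples than stream coordinates, the bound acquires one further term: the error of a linear probe from the checkpoint's hidden states to the competitor's. Exact examples show that the conclusion can fail if the rank drops at a single point of the path, or if Frobenius bounds replace operator-norm bounds.
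\end{abstract}

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}\small
\textbf{At a Glance: The Blockwise Audit}\par\smallskip
\textbf{Route.} Rebuild the network from input to output so that its hidden states never lose volume. The objective value is unchanged.\par\smallskip
\textbf{Challenge.} Refit each block, and the head, with everything else frozen.\par\smallskip
\textbf{Conclude.} For linearly independent inputs, either some refit returns a strictly better complete model, or no better model of that depth exists at any width.
\end{minipage}}
\end{center}

\section{Introduction}

Refitting one block of a trained network is a shallow problem. Optimizing all blocks together is a deep one, because a feature may become useful only after several later blocks have changed in order to use it. An audit that examines one block at a time therefore appears blind to the improvements for which depth is needed. This paper addresses the resulting question:
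\begin{quote}
\emph{Can challenges that alter a single block certify global optimality of a deep nonlinear network whose optimal loss is unknown and nonzero?}
\end{quote}

The question comes from the framework of \citet{yeganegi2026}. There, a \emph{challenge} builds a complete alternative model and evaluates it on the original objective. A lower value proves suboptimality. Passing all challenges implies near-optimality only in the presence of \emph{coverage}. The coverage mechanisms established in that work compare the loss with zero, require a prediction that is affine in the challenged blocks, assume a compatibility condition on the unknown optimal residual, or concern a two-layer adapter. They leave open the case of sequential nonlinear blocks with a positive optimum. In that case the loss value alone does not reveal the gap.

\subsection{From one block to the whole network}

We answer the question for residual networks with operator-norm bounds on their weights. Such bounds are imposed by spectral normalization \citep{miyato2018} and arise implicitly in Muon-type training with weight decay \citep{pethick2025,chen2025,sfyraki2025}.

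The proof compares the checkpoint with an arbitrary competitor. Linear probes translate between their hidden states. Through these probes, a small amount of a competitor's block can be spliced into the corresponding block of the checkpoint. Restoring the norm bounds has a first-order cost at the input and at the output of that block. When the output probe is averaged along the residual step, these costs telescope through depth, up to a term that measures the effect of rotating the weights. The result is an identity of the form
\[
\begin{gathered}\text{slope of the loss toward}\\ \text{the competitor's predictions}\end{gathered}
\;=\;
\begin{gathered}\text{sum of slopes of feasible}\\ \text{single-block moves}\end{gathered}
\;+\;\text{probe error}.
\]
If the probes are exact and the competitor is better, some single-block move must descend. The auditor never needs to know the competitor.

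\subsection{The theorem spine and contributions}

Table~\ref{tab:spine} lists the results. The central one is Theorem~\ref{thm:iff}, which characterizes global optimality at every checkpoint. In the terminology of \citet{yeganegi2026}, challenge-closed optimality then coincides with global optimality, and compositions of two operations already suffice: one loss-preserving route and one block refit.

\begin{table}[ht]
\centering\small
\begin{tabular}{P{0.28}P{0.22}P{0.40}}
\toprule
Question & Mathematical object & Conclusion\\
\midrule
When is a block-optimal network global? & comparison identity & whenever its residual path has full column rank (Theorem~\ref{thm:exact})\\
What if the path loses rank? & expanding route & an equivalent network does not, provided the inputs are independent (Theorems~\ref{thm:route} and~\ref{thm:iff})\\
What does approximate passage give? & block headroom and probe error & a square-root gap bound, uniform in the number of blocks (Theorem~\ref{thm:quant})\\
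Can the hypotheses be dropped? & three exact examples & the route, the operator norm and the probe term are each needed (Proposition~\ref{prop:counter})\\
\bottomrule
\end{tabular}
\caption{The main results.}
\label{tab:spine}
\end{table}

\subsection{Scope and organization}

All results are analytic and concern a fixed empirical objective. The comparison with the \emph{entire} class requires a residual stream at least as wide as the number of input columns. For narrower streams we obtain a comparison that depends on the competitor. A block refit is itself a two-layer training problem, and we make no polynomial-time claim for it.

Section~\ref{sec:class} fixes the class. Sections~\ref{sec:exact} and~\ref{sec:route} prove the exact characterization. Section~\ref{sec:quant} treats tolerances, narrow streams and fixed widths, and Section~\ref{sec:counter} gives the counterexamples. Two estimates are deferred to the appendices.

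\section{Related Work and Positioning}

\subsection{Block methods and residual landscapes}

General block-coordinate theory yields stationary or coordinatewise optimal points \citep{tseng2001,zeng2019}. \citet{akiyama2025} proves global convergence of an auxiliary-variable block method on linearly independent inputs, in a setting where the data can be fitted.

The closest landscape results are those of \citet{hardt2017} and \citet{bartlett2018}. The former shows that critical points of linear residual networks with branches of operator norm below one are global. The latter gives a function-space analogue for compositions of near-identity maps. Related conclusions hold for networks with a wide full-rank layer \citep{nguyen2017} and for mean-field residual networks \citep{lu2020}. These arguments start from unconstrained stationarity and deduce that the loss gradient at the output vanishes. With active norm constraints that gradient is generally nonzero even at the optimum, so a different mechanism is needed. \citet{shamir2018} and \citet{kawaguchi2019} allow positive loss, but compare local minima with linear or induced models.

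\subsection{Convex descriptions of neural classes}

Convex formulations are available for two-layer and parallel architectures \citep{bach2017,haeffele2017,ergen2021}. \citet{neyshabur2015} prove convexity of certain deep norm-bounded classes by placing networks side by side, an idea that underlies our splice. \citet{fang2019} give a convex reparameterization of infinitely wide networks under special regularizers. \citet{jacot2022} rewrite weight-decayed training in terms of hidden Gram matrices, obtain partial convexity, and bound the width by Carath\'eodory's theorem. Convexity of a function class does not by itself make block-optimal parameters global.

\subsection{Optimal control and representation probes}

Residual training is a control problem, and Pontryagin's principle supplies blockwise optimality conditions \citep{li2018}. Standard sufficiency results require a concave Hamiltonian \citep{mangasarian1966} or combine concavity in the control with a short horizon \citep{e2019}. We assume neither. Linear probes and model stitching are usually used as diagnostics \citep{alain2016,lenc2015,bansal2021}. Here they enter an exact identity, similar in purpose to the performance-difference lemma of \citet{kakade2002}.

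\subsection{What is inherited and what is new}

To our knowledge, no earlier theorem derives global optimality from blockwise optimality for nonlinear residual networks of arbitrary depth and residual scale under active constraints. Table~\ref{tab:position} records the borrowed ingredients.

\begin{table}[ht]
\centering\small
\begin{tabular}{P{0.27}P{0.30}P{0.33}}
\toprule
Origin & Ingredient & Use here\\
\midrule
\citet{yeganegi2026} & block refits, sequential routes, coverage & a suite that detects every non-optimal checkpoint\\
Side-by-side networks and stitching & weighted direct sums, linear translators & feasible single-block moves whose slopes telescope\\
Noether's principle & angular momentum & control of the rotation of the probes\\
\citet{arrow1953} & approximation of undominated points by strictly positive functionals & an equivalent network that never loses rank\\
\bottomrule
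\end{tabular}
\caption{Inherited ideas and their roles.}
\label{tab:position}
\end{table}

\section{The Certified Class and Its Challenges}
\label{sec:class}

\subsection{Residual networks with operator-norm bounds}

We write $\norm\cdot$ and $\ip\cdot\cdot$ for the Frobenius norm and inner product, and $\dagger$ for the pseudoinverse. The columns of $X\in\R^{D\times n}$ are the embedded inputs, that is, samples or tokens after any frozen stem. Fix a depth $L$, a residual scale $\eta>0$, and a convex differentiable loss $\ell:\R^{q\times n}\to\R$. A network $\theta=(f_1,\dots,f_L,C)$ computes
\[
H_0=X,\qquad H_l=H_{l-1}+\eta f_l(H_{l-1}),\qquad Z=CH_L,\qquad J(\theta)=\ell(Z).
\]
The head $C\in\R^{q\times D}$ satisfies $\op C\le1$. Each block has a fixed continuously differentiable \emph{unit} $\varphi_l:\R^{r\times n}\to\R^{r'\times n}$. An \emph{admissible branch} for that block is a finite sum
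\begin{equation}
f(H)=\sum_{j=1}^m p_jV_j\,\varphi_l(W_jH),
\qquad
\sum_jp_jW_j^\top W_j\preceq I,
\qquad
\sum_jp_jV_jV_j^\top\preceq I,
\label{eq:branch}
\end{equation}
where $W_j\in\R^{r\times D}$, $V_j\in\R^{D\times r'}$, and the masses $p_j\ge0$ sum to one.

For $p_j=1/m$, this is a standard two-matrix branch in mean-field scaling, with an operator-norm bound on each stacked matrix. Other radii can be absorbed into $\varphi_l$, $\eta$ and $\ell$. A scalar activation corresponds to $r=r'=1$. A unit may also mix columns. For example, $W_jH$ may stack the queries, keys and values of a head, with $\varphi_l$ performing softmax attention within each sequence.

Let $\Theta$ contain all such networks, with all widths and masses, and put $J^\star=\inf_\Theta J$. Proposition~\ref{prop:width} transfers the results to a fixed width.

\subsection{Block headroom and the residual path}

\begin{definition}[Block headroom]
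For $l\le L$, let $h_l$ be the supremum of the decrease in $J$ obtained by replacing $f_l$ with an admissible branch, all else being frozen. Define $h_{L+1}$ in the same way for the head, and set $h(\theta)=\sum_{l=1}^{L+1}h_l$. The checkpoint is \emph{block-optimal} if $h(\theta)=0$.
\end{definition}

\begin{definition}[Residual path]
Let $U_l=H_l-H_{l-1}$. The \emph{residual path} is
\[
H(s)=H_{l-1}+(s-l+1)U_l,\qquad s\in[l-1,l],\quad l=1,\dots,L.
\]
It is \emph{regular} if $\rank H(s)=\min\{D,n\}$ for every $s\in[0,L]$.
\end{definition}

Regularity can be read from a forward pass. Backpropagation supplies the remaining quantities:
\begin{equation}
G=\nabla\ell(Z),\qquad P_L=C^\top G,\qquad
Q_l=\eta\,\mathrm Df_l(H_{l-1})^*[P_l],\qquad P_{l-1}=P_l+Q_l.
\label{eq:backprop}
\end{equation}
Thus $P_l$ is the gradient of the objective with respect to $H_l$. Primes will denote the quantities of a competitor $\theta'\in\Theta$.

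\section{Exact Coverage Through Depth}
\label{sec:exact}

\subsection{Splices and rotations}

We use two kinds of feasible curves, each of which changes only one block or only the head. The \emph{slope} of such a curve is the right derivative of $J$ at $t=0$. For $A\in\R^{D\times D}$ and $t\in[0,1)$, put
\[
T_A=\bigl((1-t)I+tA^\top A\bigr)^{-1/2}.
\]

\begin{lemma}[Splicing]
\label{lem:splice}
Let $g$ be an admissible branch for block $l$, let $\op{C'}\le1$, and let $A,B\in\R^{D\times D}$ be arbitrary. Then
\begin{equation}
f^{(t)}(H)=T_B\bigl[(1-t)f_l(T_AH)+tB^\top g(AT_AH)\bigr],
\qquad
C^{(t)}=\bigl[(1-t)C+tC'A\bigr]T_A
\label{eq:splice}
\end{equation}
are an admissible branch and an admissible head. Their slopes are, respectively,
\begin{align}
d_l(g;A,B)&=\bigl\langle P_l,\ \eta B^\top g(AH_{l-1})-\tfrac12(B^\top B+I)U_l\bigr\rangle
-\tfrac12\ip{Q_l}{(A^\top A-I)H_{l-1}},
\label{eq:dl}\\
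d_{L+1}(C';A)&=\ip G{C'AH_L-Z}-\tfrac12\ip{P_L}{(A^\top A-I)H_L}.
\label{eq:dhead}
\end{align}
\end{lemma}

\begin{proof}
Let $f_l$ and $g$ have units $(p_j,W_j,V_j)$ and $(p_j',W_j',V_j')$. The branch $f^{(t)}$ has units
\[
\bigl((1-t)p_j,\ W_jT_A,\ T_BV_j\bigr)
\qquad\text{and}\qquad
\bigl(tp_j',\ W_j'AT_A,\ T_BB^\top V_j'\bigr).
\]
Its first constraint matrix in \eqref{eq:branch} is at most $T_A((1-t)I+tA^\top A)T_A=I$. The second is bounded in the same way, with $B$ in place of $A$. For the head, convexity of the squared norm gives
\[
\norm{C^{(t)}x}^2\le(1-t)\norm{T_Ax}^2+t\norm{AT_Ax}^2=\norm x^2.
\]
The slopes follow from $T_A=I-\frac t2(A^\top A-I)+O(t^2)$, the chain rule and \eqref{eq:backprop}.
\end{proof}

For a skew-symmetric $\Omega$, the \emph{rotations} $V_j\mapsto e^{t\Omega}V_j$ in block $l$, $W_j\mapsto W_je^{t\Omega}$ in block $l$, and $C\mapsto Ce^{t\Omega}$ are feasible for both signs of $t$. Their slopes are
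\begin{equation}
\ip{P_l}{\Omega U_l},\qquad \ip{Q_l}{\Omega H_{l-1}},\qquad \ip{P_L}{\Omega H_L}.
\label{eq:rot}
\end{equation}

\begin{lemma}[Angular momentum]
\label{lem:angular}
For $s\in[l-1,l]$,
\[
\ip{P_l}{\Omega H(s)}
=\ip{P_L}{\Omega H_L}
+\sum_{k=l+1}^L\bigl[\ip{Q_k}{\Omega H_{k-1}}-\ip{P_k}{\Omega U_k}\bigr]
-(l-s)\ip{P_l}{\Omega U_l}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:backprop}, the $k$th bracket equals $\ip{P_{k-1}}{\Omega H_{k-1}}-\ip{P_k}{\Omega H_k}$. Sum over $k$ and use $H(s)=H_l-(l-s)U_l$.
\end{proof}

\subsection{The comparison identity}

Suppose that $\theta$ has a regular path. For any competitor $\theta'$, define the least-squares probe, its residual and its rotation rate:
\begin{equation}
A(s)=H'(s)H(s)^\dagger,\qquad
N(s)=H'(s)-A(s)H(s),\qquad
\Omega(s)=\tfrac12\bigl(\dot A^\top A-A^\top\dot A\bigr).
\label{eq:probe}
\end{equation}
Here $H'(s)$ is the competitor's path, and a dot denotes differentiation in $s$. Since $H(s)$ has constant rank, $A$ is continuous on $[0,L]$ and smooth on each $[l-1,l]$. The matrix $\Omega(s)$ is skew-symmetric. Write $A_l=A(l)$ and $N_l=N(l)$. No rank condition is placed on the competitor.

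\begin{proposition}[Comparison identity]
\label{prop:identity}
If $\theta$ has a regular path, then for every $\theta'\in\Theta$,
\begin{equation}
\boxed{\;
\ip G{Z'-Z}
=d_{L+1}(C';A_L)
+\sum_{l=1}^L\int_{l-1}^l\Bigl[d_l\bigl(f_l';A_{l-1},A(s)\bigr)+\ip{P_l}{\Omega(s)H(s)}\Bigr]ds
+\mathcal E,\;}
\label{eq:identity}
\end{equation}
where
\begin{align}
\mathcal E={}&\ip{C'^\top G-A_LP_L}{N_L}-\sum_{l=1}^L\ip{A_{l-1}Q_l}{N_{l-1}}\notag\\
&+\sum_{l=1}^L\int_{l-1}^l\Bigl[\ip{\dot AP_l}{N}
+\eta\bigl\langle AP_l,\ f_l'(H_{l-1}')-f_l'(H_{l-1}'-N_{l-1})\bigr\rangle\Bigr]ds.
\label{eq:error}
\end{align}
If $D\ge n$, then $N\equiv0$ and $\mathcal E=0$.
\end{proposition}

\begin{proof}
For $P\in\R^{D\times n}$, define the potential
\begin{equation}
e(P,s)=\bigl\langle P,\ A^\top H'-\tfrac12(A^\top A+I)H\bigr\rangle
=\tfrac12\ip P{(A^\top A-I)H}+\ip{AP}N,
\label{eq:potential}
\end{equation}
with all paths evaluated at $s$. The two expressions agree because $H'=AH+N$. The matrix $A_0=XX^\dagger$ is an orthogonal projector fixing $X$, so $e(P,0)=0$.

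\emph{Along a step.} On $[l-1,l]$ the two paths have velocities $U_l$ and $U_l'$. Differentiate the first expression in \eqref{eq:potential}. The terms containing $\dot A$ are
\[
\dot A^\top H'-\tfrac12(\dot A^\top A+A^\top\dot A)H=\Omega H+\dot A^\top N.
\]
Hence
\begin{equation}
\partial_se(P_l,s)
=\bigl\langle P_l,\ A^\top U_l'-\tfrac12(A^\top A+I)U_l\bigr\rangle
+\ip{P_l}{\Omega H}+\ip{\dot AP_l}N.
\label{eq:along}
\end{equation}

\emph{At a cut.} The potential is linear in $P$, and $P_l-P_{l-1}=-Q_l$. Its second expression gives
\begin{equation}
e(P_l,l-1)-e(P_{l-1},l-1)
=-\tfrac12\ip{Q_l}{(A_{l-1}^\top A_{l-1}-I)H_{l-1}}-\ip{A_{l-1}Q_l}{N_{l-1}}.
\label{eq:cut}
\end{equation}

Integrate \eqref{eq:along} over $[l-1,l]$ and add \eqref{eq:cut}. The left side becomes $e(P_l,l)-e(P_{l-1},l-1)$. On the right, substitute
\[
U_l'=\eta f_l'(A_{l-1}H_{l-1})+\eta\bigl[f_l'(H_{l-1}')-f_l'(H_{l-1}'-N_{l-1})\bigr].
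\]
By \eqref{eq:dl}, the result is the $l$th integral in \eqref{eq:identity} plus the $l$th terms of the two sums in \eqref{eq:error}, with their displayed signs. Summed over $l$, these contributions therefore equal $e(P_L,L)$.

\emph{At the head.} Since $C'A_LH_L=Z'-C'N_L$, equations \eqref{eq:dhead} and \eqref{eq:potential} give
\[
\ip G{Z'-Z}=d_{L+1}(C';A_L)+e(P_L,L)+\ip{C'^\top G-A_LP_L}{N_L}.
\]
This proves \eqref{eq:identity}. If $D\ge n$, then $H(s)^\dagger H(s)=I$, so $N\equiv0$.
\end{proof}

\subsection{Blockwise optimality is global}

\begin{theorem}[Exact coverage]
\label{thm:exact}
If $\theta$ is block-optimal and $\rank H(s)=n$ for all $s\in[0,L]$, then $J(\theta)=J^\star$.
\end{theorem}

\begin{proof}
Block-optimality makes every splice slope nonnegative. It also makes every slope in \eqref{eq:rot} zero, because rotations are feasible in both directions. By Lemma~\ref{lem:angular}, $\ip{P_l}{\Omega H(s)}=0$ for every skew-symmetric $\Omega$ and every $s\in[l-1,l]$. Proposition~\ref{prop:identity} now gives $\ip G{Z'-Z}\ge0$ for every competitor. Convexity of $\ell$ yields $J(\theta')\ge J(\theta)$.
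\end{proof}

\paragraph{Pontryagin's conditions are sufficient.}
Suppose instead that each $f_l$ minimizes $g\mapsto\ip{P_l}{g(H_{l-1})}$ over admissible branches, and that $C$ minimizes $C'\mapsto\ip G{C'H_L}$ over admissible heads. Up to a positive factor, every slope above is the derivative of one of these functionals along a feasible curve. The same proof therefore applies. A Pontryagin extremal whose path has rank $n$ is globally optimal, however large the horizon $L\eta$ is.

\section{Coverage at Every Checkpoint}
\label{sec:route}

A checkpoint's path may lose rank even when $X$ has rank $n$. We now remove this obstruction by a sequential route. The route keeps every unit's preactivation and changes only how the blocks read from and write to the stream.

\begin{lemma}[One expanding step]
\label{lem:step}
Let $H,\widetilde H,U\in\R^{D\times n}$ satisfy $\rank\widetilde H=n$ and $\widetilde H^\top\widetilde H\succeq H^\top H$. Then $T=H\widetilde H^\dagger$ satisfies $\op T\le1$ and $T\widetilde H=H$. Moreover, there are $O\in\R^{D\times D}$ with $\op O\le1$ and $F\in\R^{n\times n}$ with all eigenvalues in $[0,\infty)$ such that
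\[
OU=\widetilde HF,
\qquad
(\widetilde H+OU)^\top(\widetilde H+OU)\succeq(H+U)^\top(H+U).
\]
\end{lemma}

\begin{proof}
We have $T\widetilde H=H$ and $T^\top T\preceq(\widetilde H\widetilde H^\dagger)^\top(\widetilde H\widetilde H^\dagger)\preceq I$. Put $K_+=(H+U)^\top(H+U)$ and define the affine map
\[
K(O)=\widetilde H^\top\widetilde H+\widetilde H^\top OU+U^\top O^\top\widetilde H+U^\top U.
\]
Then $K(T^\top)-K_+=\widetilde H^\top\widetilde H-H^\top H\succeq0$.

Fix $\varepsilon>0$. Maximize $\det(K(O)-K_++\varepsilon I)$ over the compact set where $\op O\le1$ and $K(O)-K_++\varepsilon I\succeq0$. The value at $T^\top$ is positive. Hence, at a maximizer $O_\varepsilon$,
\[
\Lambda=(K(O_\varepsilon)-K_++\varepsilon I)^{-1}\succ0,
\]
and the semidefinite constraint is inactive. By first-order optimality of the log-determinant, $O_\varepsilon$ maximizes $\tr(\Lambda K(O))$ over the operator-norm ball. Equivalently, it maximizes $\tr(OM)$, where $M=U\Lambda\widetilde H^\top$.

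Write the singular value decomposition as $M=\sum_i\sigma_ix_iy_i^\top$ with all $\sigma_i>0$. The maximum of $\tr(OM)=\sum_i\sigma_i\,y_i^\top Ox_i$ is $\sum_i\sigma_i$, and attaining it forces $O_\varepsilon x_i=y_i$. Thus $O_\varepsilon M$ is symmetric positive semidefinite, and $O_\varepsilon$ maps $\range M$ isometrically into $\range\widetilde H$. Since $\Lambda\widetilde H^\top$ is onto $\R^n$, we have $\range M=\range U$. Consequently
\[
O_\varepsilon U=\widetilde HF_\varepsilon\quad\text{with }F_\varepsilon=\widetilde H^\dagger O_\varepsilon U,
\qquad
(O_\varepsilon U)^\top O_\varepsilon U=U^\top U.
\]
The second equality gives
\[
(\widetilde H+O_\varepsilon U)^\top(\widetilde H+O_\varepsilon U)=K(O_\varepsilon)\succeq K_+-\varepsilon I.
\]
The first gives $\widetilde H(F_\varepsilon\Lambda)\widetilde H^\top=O_\varepsilon M$, so $F_\varepsilon\Lambda$ is symmetric positive semidefinite. The matrix $F_\varepsilon$ is similar to $\Lambda^{-1/2}(F_\varepsilon\Lambda)\Lambda^{-1/2}$, and its eigenvalues therefore lie in $[0,\infty)$.

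Let $\varepsilon\downarrow0$ along a sequence on which $O_\varepsilon$ converges. Then $F_\varepsilon$ converges as well, and all the required properties pass to the limit.
\end{proof}

\begin{theorem}[Expanding route]
\label{thm:route}
Let $\rank X=n$. Every $\theta\in\Theta$ has an \emph{expanding copy} $\widetilde\theta\in\Theta$: a network with the same widths, masses and output $Z$, whose path has columns in $\range X$ and for which
\[
s\longmapsto\det\bigl(\widetilde H(s)^\top\widetilde H(s)\bigr)
\]
is nondecreasing. In particular, this path has rank $n$ throughout.
\end{theorem}

\begin{proof}
Start from $\widetilde H_0=X$. Suppose that $\widetilde H_{l-1}$ has rank $n$ and $\widetilde H_{l-1}^\top\widetilde H_{l-1}\succeq H_{l-1}^\top H_{l-1}$. Apply Lemma~\ref{lem:step} to $(H_{l-1},\widetilde H_{l-1},U_l)$, and give block $l$ the weights
\[
\widetilde W_j=W_jT,\qquad\widetilde V_j=OV_j.
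\]
These weights are admissible because $T$ and $O$ are contractions. The preactivations are unchanged, so the new increment is $OU_l$. The lemma gives $\widetilde H_l^\top\widetilde H_l\succeq H_l^\top H_l$ and
\[
\widetilde H(l-1+u)=\widetilde H_{l-1}(I+uF),\qquad u\in[0,1].
\]
Since the eigenvalues of $F$ are nonnegative, $\det(I+uF)$ is at least one and is nondecreasing in $u$. This continues the induction. Finally, $\widetilde C=CH_L\widetilde H_L^\dagger$ is a contraction with $\widetilde C\widetilde H_L=Z$.
\end{proof}

\begin{theorem}[Complete blockwise characterization]
\label{thm:iff}
Let $\rank X=n$, let $\theta\in\Theta$ be arbitrary, and let $\widetilde\theta$ be any expanding copy. Then
\[
\boxed{\;J(\theta)=J^\star\quad\Longleftrightarrow\quad\widetilde\theta\text{ is block-optimal}.\;}
\]
Moreover, $J^\star$ does not change if the stream is widened by appending zero rows to $X$.
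\end{theorem}

\begin{proof}
The two networks have the same objective value. A global minimizer is block-optimal, and the converse is Theorem~\ref{thm:exact} applied to $\widetilde\theta$.

For the last claim, take the expanding copy of any network with a wider stream. Its states vanish in the added coordinates. Deleting those coordinates from its weights preserves the constraints and the output. Conversely, every original network embeds in the wider class by zero padding.
\end{proof}

Thus, for linearly independent inputs, every non-optimal checkpoint has an executable witness consisting of the route followed by one refit.

\section{Finite Passage and Representation Error}
\label{sec:quant}

\subsection{A gap bound uniform in the number of blocks}

In this section each $\varphi_l$ is $1$-Lipschitz. The output constraint in \eqref{eq:branch} implies
\begin{equation}
\Bigl\lVert\sum_jp_jV_jY_j\Bigr\rVert^2\le\sum_jp_j\norm{Y_j}^2
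\qquad\text{for all }Y_j\in\R^{r'\times n}.
\label{eq:cs}
\end{equation}
Together with the input constraint, this shows that every admissible branch is $1$-Lipschitz and satisfies $\norm{f(0)}\le r_0:=\max_l\norm{\varphi_l(0)}$. Put
\[
\rho=L\eta,\qquad R=e^\rho(\norm X+r_0).
\]
By induction, every network satisfies $\norm{H_l}+r_0\le R$ and $\norm{U_l}\le\eta R$.

The certificate uses three quantities of the checkpoint. The first is the gradient size $\Gamma=\max\{\norm G,\norm{P_1},\dots,\norm{P_L}\}$, which gives $\norm{Q_l}\le\eta\Gamma$. The second is the conditioning
\[
\chi=R/\kappa\ge1,\qquad \kappa=\min_{s\in[0,L]}\sigma_{\min\{D,n\}}(H(s)).
\]
The third is a curvature bound $\beta\ge0$, assumed finite, such that for all $l$ and all perturbations $\Delta$,
\begin{equation}
\begin{aligned}
\ell(Z+\Delta)-\ell(Z)-\ip G\Delta&\le\beta\norm\Delta^2,\\
\bigl\langle P_l,\ f_l(H_{l-1}+\Delta)-f_l(H_{l-1})-\mathrm Df_l(H_{l-1})[\Delta]\bigr\rangle&\le\beta\norm\Delta^2.
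\end{aligned}
\label{eq:beta}
\end{equation}
For a scalar activation, the second inequality holds with $\frac12\sup|\varphi_l''|\cdot\max_{j,i}|(V_j^\top P_l)_i|$, which a backward pass provides. Set $S=\Gamma R+\beta R^2$.

For a competitor, define the \emph{probe error}
\[
\nu(\theta,\theta')=\max_{s\in[0,L]}\ \min_{A\in\R^{D\times D}}\norm{H'(s)-AH(s)}=\max_s\norm{N(s)}.
\]

\begin{lemma}[Headroom controls slopes]
\label{lem:slope}
Let $c=57+49\rho(1+\rho)e^{2\rho}$. Put $\eta_l=\eta$ for $l\le L$, $\eta_{L+1}=1$, and $\xi_l=\sqrt{c\,\eta_lSh_l}$. A splice at position $l$ with $\op A,\op B\le a$ and $a\ge1$ has slope at least $-2a^2\xi_l$. A rotation at position $l$ has slope at most $2\op\Omega\,\xi_l$ in absolute value.
\end{lemma}

The proof is a second-order expansion, given in Appendix~\ref{app:slope}.

\begin{theorem}[Headroom--representation bound]
\label{thm:quant}
If $\theta$ has a regular path, then for every $\theta'\in\Theta$,
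\begin{equation}
\boxed{\;J(\theta)-J(\theta')\le c_\rho\,\chi^3\sqrt{S\,h(\theta)}+(2+5\rho)\,\chi^2\,\Gamma\,\nu(\theta,\theta'),\;}
\label{eq:quant}
\end{equation}
where $c_\rho=(2+12\rho)\sqrt{c(1+\rho)}$. If $D\ge n$, then
\begin{equation}
\max_l h_l\ \le\ J(\theta)-J^\star\ \le\ c_\rho\,\chi^3\sqrt{S\,h(\theta)}.
\label{eq:bracket}
\end{equation}
\end{theorem}

\begin{proof}
We have $\op{A(s)}\le\chi$. If $H(s)$ has full column rank, then on step $l$
\[
\frac d{ds}H^\dagger=-H^\dagger U_lH^\dagger+(H^\top H)^{-1}U_l^\top(I-HH^\dagger).
\]
This matrix has operator norm at most $2\eta R/\kappa^2$, and transposition gives the same bound for full row rank. Hence
\[
\op{\dot A}\le\eta\chi+2\eta\chi^2\le3\eta\chi^2,\qquad\op{\Omega(s)}\le3\eta\chi^3.
\]

Let $\xi=\sum_{l=1}^{L+1}\xi_l$. Cauchy--Schwarz gives $\xi\le\sqrt{c(1+\rho)Sh(\theta)}$. We bound the three parts of \eqref{eq:identity}.

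By Lemma~\ref{lem:slope}, the splice terms sum to at least $-2\chi^2\xi$. By Lemmas~\ref{lem:angular} and~\ref{lem:slope},
\[
|\ip{P_l}{\Omega(s)H(s)}|\le4\op{\Omega(s)}\,\xi\le12\eta\chi^3\xi,
\]
so the rotation terms sum to at least $-12\rho\chi^3\xi$. Finally, \eqref{eq:error} and the Lipschitz bound on $f_l'$ give
\[
|\mathcal E|\le\Gamma\nu\bigl[(1+\chi)+L(\eta\chi+3\eta\chi^2+\eta\chi)\bigr]\le(2+5\rho)\chi^2\Gamma\nu.
\]
Since $J(\theta)-J(\theta')\le-\ip G{Z'-Z}$, we obtain \eqref{eq:quant}.

If $D\ge n$, then $\nu=0$ for every competitor, which gives the upper bound in \eqref{eq:bracket}. The lower bound holds because every refit is feasible.
\end{proof}

\paragraph{What the bound establishes.}
The first term in \eqref{eq:quant} measures what single blocks can still gain. The second measures what the checkpoint does not linearly represent. In particular, at any sample size, a block-optimal checkpoint with a regular path can be beaten only by a network whose path is not linearly decodable from its own.

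For $D\ge n$, a gap of at least $\gamma$ forces some headroom to be at least $\gamma^2/((L+1)c_\rho^2\chi^6S)$. On any region where $\chi$ and $S$ are bounded, this is a lower bound on challenge power in the sense of \citet{yeganegi2026}. Likewise, certified upper bounds on the $h_l$ combine into a certified floor for the deep problem.

When $\rank X=n$, Theorem~\ref{thm:quant} can be applied to an expanding copy of any checkpoint, with $h$ and $S$ measured at the copy. There $\chi\le R^n/\sqrt{\det(X^\top X)}$. This a priori bound is exponential in $n$, so a certificate should report the measured value.

\subsection{Fixed hidden width}

A splice adds units, but this does not prevent an audit within a fixed architecture.

\begin{proposition}[Fixed-width classes]
\label{prop:width}
\leavevmode
\begin{enumerate}
\item[(a)] For arbitrary units, restrict each branch to $m\ge Dn+D(D+1)+1$ units with trainable masses. Then $J^\star$ and every headroom $h_l$ are unchanged.
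\item[(b)] Let the unit be a scalar $1$-Lipschitz activation $\varphi$ with $\varphi(0)=0$ and $|\varphi(z)-\lambda\varphi(z/\lambda)|\le b\lambda$ for all $z\in\R$ and $\lambda\ge1$. Let $0<\delta\le\frac12$ and $m\ge6D\log(4D)/\delta^4$. Let $h^{(m)}$ be the total headroom when the checkpoint and all refits use $m$ units of equal mass. Then
\[
h\le h^{(m)}+\rho e^\rho\operatorname{Lip}(\ell)\,(3R+b\sqrt n)\,\delta,
\]
where $\operatorname{Lip}(\ell)$ is the Lipschitz constant of $\ell$ on the ball of radius $R$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:width}. The route preserves widths and masses, so by (a) Theorems~\ref{thm:exact}, \ref{thm:iff} and~\ref{thm:quant} hold in a class with finitely many parameters. The growth condition in (b) holds whenever $\varphi$ is within $b/2$ of a positively homogeneous function. This includes $\tanh$ and, after rescaling, GELU and SiLU. The required width in (b) does not depend on $L$.

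\section{Why the Hypotheses Are Necessary}
\label{sec:counter}

\begin{proposition}[Three exact obstructions]
\label{prop:counter}
Each of the following occurs for every $L\ge2$.
\begin{enumerate}
\item[(a)] With $\rank X=n$, there is a non-global checkpoint whose path loses rank at exactly one point, and which no joint refit of the head and at most $2L/3$ blocks improves.
\item[(b)] If the branch constraints are replaced by $\sum_jp_j\norm{W_j}^2\le1$ and $\sum_jp_j\norm{V_j}^2\le1$, there is a non-global block-optimal checkpoint whose path consists of positive multiples of $I$.
\item[(c)] With $D=n-1$, there is a non-global block-optimal checkpoint with a regular path.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $n=q=1$, any $D$, $X=e_1$, $\varphi_l=\cos$, $\eta=3/L$ and $\ell(Z)=\frac12(Z-4)^2$. By \eqref{eq:cs}, every branch has output norm at most one. The constants $\pm e_1$ are admissible branches, with input weights zero.

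Let $f_l\equiv-e_1$ and $C=-e_1^\top$. Then $Z=2$ and $J=2$, and $H(s)=(1-3s/L)e_1$ vanishes only at $s=L/3$. After any $k\le2L/3$ blocks are refitted,
\[
\norm{H_L}\le|k\eta-2|+k\eta=2,
\]
so no head improves the loss. However, $f_l\equiv e_1$ and $C=e_1^\top$ give $J=0$.

(b) Take $D=n=q=2$, $X=I$, $\varphi_l(z)=z$ and $\ell(Z)=-\tr Z$. Every branch has the form $H\mapsto MH$ with $\tr M\le1$, and both $M=I/2$ and $M=e_1e_1^\top$ are feasible.

Use $M=I/2$ in every block, with $C=I$. The head is optimal because $H_L$ is a positive multiple of $I$. Replacing one block by $M$ gives the value $-(1+\eta/2)^{L-1}(2+\eta\tr M)$, which is no improvement. Using $e_1e_1^\top$ in every block gives
\[
-(1+\eta)^L-1<-2(1+\eta/2)^L,
\]
by strict convexity of $x\mapsto x^L$ on $(0,\infty)$.

(c) Take $D=q=1$, $X=(1,-1)$, $\varphi_l=\cos$ and $\ell(Z)=\frac12\norm{Z-(1,1)}^2$. Let all branches and the head be zero. The path is constant and regular. No block affects the output, and no head helps because $X\perp(1,1)$. The branches $f_l\equiv(1,1)$ with a small positive head lower the loss.
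\end{proof}

When $3\nmid L$, every stored state in (a) has full rank. The hypothesis of Theorem~\ref{thm:exact} must therefore concern the whole path, including the points between cuts. In the same example, the expanding route reverses all the increments and produces $\widetilde H_L=4e_1$. A head refit then reaches the optimum.

\section{Discussion and Conclusion}

For residual networks with operator-norm bounds and linearly independent inputs, global optimality can be tested one block at a time. Loss of rank along the residual path is the only way for a block-optimal checkpoint to be non-global, and a loss-preserving route removes it. For narrow streams, the same identity bounds the advantage of any competitor by block headroom and linear-probe error.

Several cases remain outside the theory. Normalization inside a unit is allowed, but layer normalization of the shared stream is not covered. The proof of Theorem~\ref{thm:exact} differentiates only the checkpoint's own branches. It therefore applies to ReLU checkpoints with no vanishing preactivation, but does not settle checkpoints on a kink. We also do not know whether an expanding copy can always be chosen with polynomially bounded conditioning. A positive answer would remove the exponential factor from the worst-case form of \eqref{eq:bracket}.

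\appendix

\section{Proof of the Slope Lemma}
\label{app:slope}

If $S=0$, then $\Gamma=0$ and all slopes vanish. Assume $S>0$.

\paragraph{The frozen downstream network.}
Replace $H_l$ by $H_l+\Delta$, and let $\Delta_k$ be the resulting change in $H_k$. Then $\norm{\Delta_k}\le e^\rho\norm\Delta$. By \eqref{eq:backprop} and \eqref{eq:beta},
\[
\ip{P_k}{\Delta_k}\le\ip{P_{k-1}}{\Delta_{k-1}}+\eta\beta\norm{\Delta_{k-1}}^2\qquad(k>l).
\]
The loss changes by at most $\ip{P_L}{\Delta_L}+\beta\norm{\Delta_L}^2$. Hence $J$ changes by at most
\begin{equation}
\ip{P_l}\Delta+(1+\rho)e^{2\rho}\beta\norm\Delta^2.
\label{eq:down}
\end{equation}

\paragraph{Splices.}
Let $l\le L$, and write $H=H_{l-1}$, $f=f_l$, $E_A=A^\top A-I$ and $E_B=B^\top B-I$. Suppose $u:=ta^2\le\frac12$. For $|x|\le\frac12$,
\[
|(1+x)^{-1/2}-1|\le|x|,\qquad|(1+x)^{-1/2}-1+x/2|\le x^2.
\]
Since $\op{E_A}\le a^2$, it follows that $\op{T_A-I}\le u$ and $\op{T_A-I+tE_A/2}\le u^2$. The same bounds hold for $B$.

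Let $Y$ be the bracket defining $f^{(t)}(H)$ in \eqref{eq:splice}, and put $Y_0=f(T_AH)-f(H)$. We have $\norm{Y_0}\le uR$, $\norm{f(H)}\le R$ and $\norm{g(AH)}\le aR$. Now
\[
Y-f(H)=Y_0+t\bigl[B^\top g(AH)-f(H)\bigr]+Y_1,
\]
where $Y_1=-tY_0+tB^\top[g(AT_AH)-g(AH)]$ has norm at most $2u^2R$. In particular, $\norm{Y-f(H)}\le4uR$. Next,
\begin{align*}
f^{(t)}(H)-f(H)&=(Y-f(H))+(T_B-I)(Y-f(H))+(T_B-I)f(H)\\
&=(Y-f(H))-\tfrac t2E_Bf(H)+Y_2,
\end{align*}
with $\norm{Y_2}\le5u^2R$. The first line also gives $\norm{f^{(t)}(H)-f(H)}\le7uR$. By \eqref{eq:beta},
\[
\eta\ip{P_l}{Y_0}\le\ip{Q_l}{(T_A-I)H}+\eta\beta u^2R^2\le-\tfrac t2\ip{Q_l}{E_AH}+\eta u^2S.
\]
Let $d$ be the slope \eqref{eq:dl}. Collecting terms,
\[
\eta\ip{P_l}{f^{(t)}(H)-f(H)}\le td+8\eta u^2S.
\]
Apply \eqref{eq:down} with $\Delta=\eta(f^{(t)}(H)-f(H))$ and use $\eta\le\rho$. The spliced network $\theta_t$ satisfies
\begin{equation}
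J(\theta_t)-J(\theta)\le\frac u{a^2}\,d+c\,\eta_lSu^2.
\label{eq:descent}
\end{equation}

For the head, repeat the calculation with $H=H_L$, $f(H)=CH$, $g(H)=C'H$ and $B=I$, and with $(G,P_L,1)$ in place of $(P_l,Q_l,\eta)$. The loss remainder is at most $49\beta u^2R^2$. Since $c\ge57$, inequality \eqref{eq:descent} also holds for $l=L+1$.

Equations \eqref{eq:dl} and \eqref{eq:dhead} give $|d|\le3\eta_la^2S$. If $d<0$, the choice $u=-d/(2c\eta_la^2S)$ is therefore at most $\frac12$. Substituting it in \eqref{eq:descent} yields
\[
h_l\ge\frac{d^2}{4c\eta_la^4S},
\]
which is the claimed bound.

\paragraph{Rotations.}
By linearity, assume $\op\Omega=1$. Then $\op{e^{t\Omega}-I}\le|t|$ and $\op{e^{t\Omega}-I-t\Omega}\le t^2$. An input or head rotation is estimated exactly as $Y_0$ was. An output rotation changes $f(H)$ by $t\Omega f(H)$ plus a term of norm at most $t^2R$. In each case the branch or head output moves by at most $|t|R$. Thus \eqref{eq:descent} holds with $a=1$ and $u=t\in[0,\frac12]$, and the slope satisfies $|d|\le\eta_lS$. Applying the preceding argument to both $\Omega$ and $-\Omega$ completes the proof. \qed

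\section{Proof of the Fixed-Width Proposition}
\label{app:width}

\paragraph{Part (a).}
Fix the input $H$ of a branch. Its output and its two constraint matrices form a convex combination of the points
\[
\bigl(V_j\varphi_l(W_jH),\ W_j^\top W_j,\ V_jV_j^\top\bigr),
\]
which lie in a space of dimension $Dn+D(D+1)$. By Carath\'eodory's theorem, $Dn+D(D+1)+1$ of these points suffice. Applying this reduction to a refitted block preserves its objective value. Applying it to every block preserves the objective value of any network.

\paragraph{Part (b).}
Let $g(H)=\sum_jp_jv_j\varphi(w_j^\top H)$ be admissible, and fix $H$ with $\norm H\le R$. We construct an admissible branch $\widehat g$ with $m$ units of equal mass such that
\begin{equation}
\norm{\widehat g(H)-g(H)}\le(3R+b\sqrt n)\delta.
\label{eq:compress}
\end{equation}

First we shrink the large units. Put
\[
\lambda_j^2=\max\Bigl\{1,\ \frac{\delta^2(\norm{v_j}^2+\norm{w_j}^2)}{2D}\Bigr\},
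\qquad \mu=\sum_jp_j\lambda_j^2.
\]
Taking traces in \eqref{eq:branch} gives $\sum_{\lambda_j>1}p_j\lambda_j^2\le\delta^2$, so $1\le\mu\le1+\delta^2$. Let
\[
\bar g=\sum_jp_jv_j\,\lambda_j\varphi(w_j^\top H/\lambda_j).
\]
By \eqref{eq:cs}, $\norm{\bar g}\le R$ and $\norm{\bar g-g(H)}\le b\sqrt n\,\delta$.

Draw $m$ independent pairs $(v,w)$, choosing $(v_j,w_j)/\lambda_j$ with probability $p_j\lambda_j^2/\mu$. Both vectors have squared norm at most $2D/\delta^2$, and both have second-moment matrix at most $I$.

We use the matrix Chernoff inequality \citep{tropp2012} in the following form. If independent $D\times D$ matrices satisfy $0\preceq\Xi_k\preceq\omega I$ and $\sum_k\mathbb E\,\Xi_k\preceq mI$, then for $\delta\in[0,1]$,
\[
\mathbb P\Bigl\{\lambda_{\max}\Bigl(\sum_k\Xi_k\Bigr)\ge(1+\delta)m\Bigr\}\le De^{-\delta^2m/(3\omega)}.
\]
With $\omega=2D/\delta^2$, each of the two empirical second-moment matrices is at most $(1+\delta)I$, except with probability $\frac14$.

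Let $g^\circ$ be the equal-mass average of the sampled units. Then $\mathbb E\,g^\circ(H)=\bar g/\mu$ and
\[
\mathbb E\norm{g^\circ(H)-\bar g/\mu}^2\le\frac{2DR^2}{\delta^2m}\le\frac{\delta^2R^2}3.
\]
By Markov's inequality, $\norm{g^\circ(H)-\bar g/\mu}\le\delta R$, except with probability $\frac13$. Some sample therefore satisfies all three bounds.

For this sample, put $\alpha=(1+\delta)^{-1/2}$ and $\widehat g(\cdot)=\alpha g^\circ(\alpha\,\cdot)$. This branch is admissible. The map $g^\circ$ is $(1+\delta)$-Lipschitz and vanishes at zero, and $1-\alpha\le\delta/2$. Hence $\norm{\widehat g(H)-g^\circ(H)}\le\frac32\delta R$. Also $\norm{\bar g/\mu-\bar g}\le\delta^2R\le\frac12\delta R$. Adding the four errors proves \eqref{eq:compress}.

Replacing a refit $g$ of block $l$ by $\widehat g$ moves the network output by at most $\eta e^\rho(3R+b\sqrt n)\delta$, and both outputs lie in the ball of radius $R$. Multiply by $\operatorname{Lip}(\ell)$, take the supremum over $g$, and sum over the $L$ blocks. The headroom of the head is unchanged. \qed

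\end{document}
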